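# Sharp conditions for the Bernstein–von Mises theorem in Bayesian regression with nonparametric heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a linear regression whose errors are modeled as normal with a nonparametric variance function, although they need not be normal. Covariates are bounded, and the true variance is bounded away from zero and infinity. Consider a regression with an intercept and a prior that keeps the variance within fixed positive bounds and has the truth in its support. The efficient Bernstein–von Mises theorem holds for all bounded error distributions if and only if, for all of them, the posterior of the coefficients is consistent and a Jensen gap of the log marginal likelihood is $o_P(\sqrt n)$. A sufficient condition for unbounded errors extends the theorem of Norets (2015). For a truncated Gaussian process prior on the log variance with eigenvalues $\lambda_j$, the theorem holds for every variance function in the support and all errors with bounded conditional fourth moments if and only if $j^2\lambda_j\to0$. This requires no smoothness of the true variance. Under further conditions the truncation can be removed.

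**Keywords:** Bayesian linear regression; heteroskedasticity; misspecification; semiparametric Bernstein–von Mises theorem; Gaussian process priors; effective dimension.

## 1. Introduction

Consider the model $Y_i=X_i'\beta_0+\epsilon_i$, $E(\epsilon_i|X_i)=0$, with heteroskedasticity of unknown form. A common Bayesian treatment combines a normal likelihood with a flexible prior for the conditional variance, such as a Gaussian process for its logarithm (Goldberg et al., 1998). Norets (2015) proved a Bernstein–von Mises (BvM) theorem for this model without assuming that the errors are normal. The limiting posterior variance is the efficiency bound of Chamberlain (1987). His theorem requires truncated priors for the coefficients and the variance, a Hölder sieve, and a rate for the prior mass near the true variance. In his examples the last requirement makes the true variance smooth. By contrast, the efficient estimator of Robinson (1987) needs no smoothness.

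The main result of this paper identifies the quantity that governs the BvM property. It is the expected increase in the log marginal likelihood when the true variances are replaced by the squared errors, and it acts as an effective number of variance parameters. For priors that keep the variance within fixed positive bounds and satisfy a support condition, Theorem 1 gives sufficient conditions in terms of such increases. It needs no truncation of the coefficients and yields the theorem of Norets (2015) as a special case. Theorem 2 shows, for regressions with an intercept, that consistency together with an increase of order $o_P(\sqrt n)$ is necessary and sufficient for the BvM property to hold across bounded error distributions.

For truncated Gaussian process priors on the log variance, the criterion becomes $j^2\lambda_j\to0$, where $\lambda_j$ are the eigenvalues of the covariance kernel. Thus a Matérn prior of smoothness $\nu>p/2$ in $p$ covariates gives efficient inference at every measurable variance function within the truncation bounds, if conditional fourth moments are bounded. With an intercept and a covariate density bounded above and below, the theorem fails for $\nu\le p/2$, and for Brownian motion, at some bounded homoskedastic errors. With conditionally symmetric errors no eigenvalue condition is needed. Norets (2015) describes the bounded parameter space as restrictive and hard to relax. Section 5.3 removes the bounds on the prior for several Gaussian processes, one of which still allows any measurable true variance bounded away from zero and infinity.

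General semiparametric BvM theorems, such as those of Bickel and Kleijn (2012), Castillo (2012), Castillo and Rousseau (2015) and Rosa (2026), give sufficient conditions. Jeong and Ghosal (2021) allow a sparse, high dimensional coefficient vector, which is not considered here. Their BvM theorem under nonparametric heteroskedasticity assumes normal errors and a variance of Hölder smoothness above two. Chib et al. (2022) and Walker (2026) attain Chamberlain's bound with different procedures, based on tilted empirical likelihood and on a prior for the whole conditional density. I am not aware of earlier necessary conditions for the present model.

Several ideas are borrowed. Conditioning on the variance function to obtain a nearly normal posterior is the starting point of Norets (2015). The reference measure in Section 3 is a localized prior in the sense of Catoni (2007); see also Mourtada et al. (2023). Its log Laplace transform is a soft maximum of the kind studied by Chu and Raginsky (2026). That estimated weights cause bias under skewness is familiar from Altonji and Segal (1996) and Newey and Smith (2004). Sign symmetry was used for feasible generalized least squares by Kakwani (1967), and symmetric errors underlie the BvM theorem of Chae et al. (2019).

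Sections 2 and 3 describe the data generating process (DGP) and the model. Section 4 states the two theorems, and Section 5 applies them to specific priors. Section 6 concludes, and Section 7 contains the proofs.

## 2. Data generating process

The observations $(\mathbf Y^n,\mathbf X^n)=(Y_i,X_i)_{i\le n}$ are iid. The covariates have distribution $F_X$ on a bounded set $\mathcal X\subset\mathbb R^d$, and $E(X_iX_i')$ is invertible. The errors $\epsilon_i=Y_i-X_i'\beta_0$ satisfy
$$E(\epsilon_i|X_i)=0,\qquad E(\epsilon_i^2|X_i)=\sigma_0^2(X_i),\qquad 0<\underline\sigma\le\sigma_0\le\overline\sigma<\infty .$$
They need not have a density.

For a function $g$, write $g_i=g(X_i)$ and $\|g\|_n^2=n^{-1}\sum_i g_i^2$, and let $\|g\|_2$ be the $L_2(F_X)$ norm. Vector norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. Put $v_i=\sigma_0^2(X_i)$. Expectation given $\mathbf X^n$ is denoted by $E_X$, and "wpa1" means with probability approaching one. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

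## 3. Model, prior, and noiseless posterior

The model is $Y_i|X_i\sim N(X_i'\beta,\sigma^2(X_i))$. Let $w=\sigma^{-2}$ and $f=\log w$, with true values $w_0$ and $f_0$. The prior for $\beta$ has a bounded density $\pi$ that is continuous and positive at $\beta_0$. Independently, $w$ has a prior $\Pi_n$, which may depend on $n$ and $\mathbf X^n$. Except in Section 5.3, $\Pi_n$ is carried by functions with $\underline\sigma\le\sigma\le\overline\sigma$. For the two theorems these bounds are needed only at $X_1,\dots,X_n$.

Let $\hat\beta_{GLS}$ be the generalized least squares estimator with weights $w_0$, and let $V=(E[X_iX_i'w_0(X_i)])^{-1}$. The *BvM property* is
$$d_{TV}\Big(\Pi\big[\sqrt n(\beta-\hat\beta_{GLS})\,\big|\,\mathbf Y^n,\mathbf X^n\big],\ N(0,V)\Big)\to0\quad\text{in probability.}\tag{1}$$

The *support condition* is
$$\log\Pi_n(\|w-w_0\|_n\le\delta)=o_P(n)\quad\text{for every }\delta>0.\tag{2}$$
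By the law of large numbers and Fubini's theorem, it holds for any fixed prior that has $w_0$ in its $L_2(F_X)$ support.

Up to a constant, the marginal likelihood of squared residuals $u_1,\dots,u_n$ is
$$\mathcal L_n(u)=\int\prod_i w_i^{1/2}e^{-w_iu_i/2}\,d\Pi_n(w).$$
The *noiseless posterior* is the posterior for $w$ that would result from $u_i=v_i$:
$$dQ_n(w)=z_n^{-1}\exp\Big\{-\tfrac12\sum_i\psi(f_i-f_{0i})\Big\}\,d\Pi_n(w),\qquad\psi(t)=e^t-1-t.\tag{3}$$
The exponent lies between $-Cn\|w-w_0\|_n^2$ and $-cn\|w-w_0\|_n^2$. The measure $Q_n$ and its mean $\bar w$ depend on the data only through $\mathbf X^n$.

For $y\in\mathbb R^n$, $a>0$ and $b\in\mathbb R^d$, define
$$G_n(y)=\log\int e^{\sum_iy_i(w_i-\bar w_i)}dQ_n(w),\qquad \xi_i(a,b)=\tfrac a2(v_i-\epsilon_i^2)+\epsilon_iX_i'b,$$
and put $\Delta_n(a,b)=E_XG_n(\xi(a,b))$. The function $G_n$ is convex and nonnegative, $G_n(0)=0$, and its partial derivatives are bounded by $\underline\sigma^{-2}$. The *Jensen gap* is
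$$\Delta_n=\Delta_n(1,0)=E_X\log\mathcal L_n(\epsilon_1^2,\dots,\epsilon_n^2)-\log\mathcal L_n(v_1,\dots,v_n).\tag{4}$$
These quantities measure the spread of $Q_n$ around its own mean. They do not involve the distance from $\bar w$ to $w_0$, which is why the results below can dispense with smoothness of $\sigma_0$.

## 4. Semiparametric Bernstein–von Mises theorem

**Theorem 1.** *For the DGP of Section 2 and the prior of Section 3, assume (2). Suppose that one of the following holds for some $a>1$.*

*(i) For some constants $t_n\to\infty$ with $t_n=O(\sqrt n)$,*
$$\Gamma_n:=\sup_{|b|_\infty\le t_n}G_n(\xi(a,b))=o_P(t_n\sqrt n).\tag{5}$$

*(ii) Condition (5) holds with a constant $t_n=t>0$, and the posterior of $\beta$ is consistent.*

*(iii) The errors are symmetric given the covariates, and $G_n(\xi(a,b))=o_P(n)$ for every fixed $b$.*

*Then (1) holds. In cases (i) and (iii) it also holds with the posterior mean in place of $\hat\beta_{GLS}$.*

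By convexity, the supremum in (5) is attained at one of the $2^d$ vertices of the cube. By Markov's inequality, it is enough to bound $\Delta_n(a,b)$ at those vertices.

For the converse, fix $\beta_0$, $F_X$ and $\sigma_0$. Let $\mathcal P$ be the set of conditional distributions of $\epsilon_i$ given $X_i$ that have mean zero and variance $\sigma_0^2(X_i)$, and under which $\epsilon_i$ is bounded. The bound may depend on the distribution. Let $\mathcal P_0\subset\mathcal P$ consist of those with a bounded conditional density.

**Theorem 2.** *For the DGP of Section 2 and the prior of Section 3, assume (2) and suppose that the first covariate equals one. The following statements are equivalent.*

*(a) The BvM property (1) holds under every distribution in $\mathcal P$.*

*(b) Under every distribution in $\mathcal P$, the posterior of $\beta$ is consistent and $\Delta_n=o_P(\sqrt n)$.*

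*The equivalence remains true with $\mathcal P_0$ in place of $\mathcal P$ in both statements. Moreover, if (1) holds throughout $\mathcal P_0$, then $\Delta_n=o_P(\sqrt n)$ throughout $\mathcal P$.*

Informally, a large error lowers the posterior weight of its own observation. With skewed errors these effects do not cancel, and they shift the posterior of $\beta$. The proof makes this exact by using errors close to a two-point distribution, for which $\epsilon_i^2$ is an affine function of $\epsilon_i$. A comparison inequality then shows that such errors are least favorable. Consistency is listed separately in (b) because $\Delta_n$ involves the likelihood only at $\beta_0$.

## 5. Examples of priors

### 5.1. Priors satisfying entropy conditions

Let $\Pi_n$ be nonrandom. For measurable sets $\mathcal S_n$ of functions $w$, with covering numbers $N(u,\mathcal S_n,\|\cdot\|_\infty)$, put
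$$I_n(\delta)=\int_0^\delta\sqrt{1+\log N(u,\mathcal S_n,\|\cdot\|_\infty)}\,du.$$

**Proposition 1.** *Suppose that $E\epsilon_i^4<\infty$ and $\Pi_n(\mathcal S_n^c)e^{An}\to0$ for every $A>0$. Suppose that $I_n(\delta_n)\to0$, $I_n(1)=O(\sqrt n\delta_n^2)$, and, for large $n$,*
$$\Pi_n(\|w-w_0\|_2\le\delta_n)\ge e^{-Cn\delta_n^2}.\tag{6}$$
*Then Theorem 1(i) applies to $\Pi_n(\cdot|\mathcal S_n)$, and (1) holds for $\Pi_n$ with either centering.*

This contains Theorem 1 of Norets (2015). His Hölder sieves have $I_n(\delta)\le CM_n^{d/(2\alpha)}\delta^{1-d/(2\alpha)}$ for $\delta\le1$, so his Assumption 2 gives both conditions on $I_n$. His Assumption 3 is the condition on $\mathcal S_n^c$. His Assumption 4 puts $\beta_0$ in the interior of the support of $\pi$. His Assumption 5 and Lemma 10 give (6). The tail condition in his Assumption 2 is not needed.

### 5.2. Truncated Gaussian processes

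Let $W$ be a centered Gaussian random element of a separable Banach space of bounded measurable functions on $\mathcal X$, with the supremum norm. Denote its law by $\mathcal W$, its covariance kernel by $K$, and its reproducing kernel Hilbert space by $\mathbb H$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$ on $L_2(F_X)$, and put
$$\mathcal N_n=\sum_j\frac{n\lambda_j}{1+n\lambda_j}.$$
Let $\mathcal F_L$ be the $L_2(F_X)$ closure of $\{g\in\mathbb H:\|g\|_\infty<L\}$.

**Proposition 2.** *Let the prior for $f$ be the law of $W$ given $\|W\|_\infty\le L$.*

*(a) Suppose that $f_0\in\mathcal F_L$ and, for some $q\in(2,4]$, $\sup_xE(|\epsilon_i|^q|X_i=x)<\infty$ and $\lambda_j=o(j^{-q/(q-2)})$. Then (1) holds with either centering.*

*(b) Suppose that $f_0\in\mathcal F_L$ and the errors are conditionally symmetric. Then (1) holds with either centering, without further conditions on moments or eigenvalues.*

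*(c) Suppose that the first covariate equals one and $j^2\lambda_j\not\to0$. Then (1) fails for some bounded errors that are independent of the covariates and have unit variance and a bounded density.*

*Hence, in a regression with an intercept, (1) holds for all $f_0\in\mathcal F_L$ and all errors with bounded conditional fourth moments if and only if $j^2\lambda_j\to0$.*

For examples, let the nonconstant covariates lie in $[0,1]^p$, and let $\mathbb H$ be the Sobolev space $H^m([0,1]^p)$, $m>p/2$, up to equivalence of norms. The Matérn process of smoothness $\nu$ has $m=\nu+p/2$. The $J$-fold integrated Brownian motion with independent normal initial values, used by Norets (2015), has $p=1$ and $m=J+1$. Since $\mathbb H$ is uniformly dense in the continuous functions, $\mathcal F_L$ contains every measurable $f_0$ with $|f_0|\le L$.

For any $F_X$ we have $\lambda_j=O(j^{-2m/p})$. Indeed, piecewise polynomial approximation on $j$ cubes has rank at most $Cj$ and uniform error $O(j^{1/2-m/p})$ on the unit ball of $\mathbb H$, so $\sum_{l>Cj}\lambda_l=O(j^{1-2m/p})$. The order $j^{-2m/p}$ is exact when the nonconstant covariates have a density bounded above and below (Edmunds and Triebel, 1996). In that case the necessary and sufficient condition is $m>p$, that is, $\nu>p/2$ or $J\ge1$.

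Norets (2015) places the Gaussian process on $\sigma$ itself. For that scale a prior mass rate is used.

**Proposition 3.** *Let the prior for $\sigma$ be the law of $W$ given $\underline\sigma\le W\le\overline\sigma$, an event assumed to have positive probability. Suppose that conditional fourth moments are bounded and that (6) holds with $\delta_n\ge n^{-1/4}$ and $\delta_n^2\mathcal N_n\to0$. Then (1) holds with either centering.*

For integrated Brownian motion, let $\sigma_0$ be Hölder of order $\alpha_0\in(1/2,1]$ and lie strictly inside the bounds. For $J\ge1$, condition (6) holds with $\delta_n\propto n^{-\alpha_0/(2J+2)}$ (van der Vaart and van Zanten, 2008, Theorems 2.1 and 4.1), and $\mathcal N_n=O(n^{1/(2J+2)})$. Thus every $J\ge1$ and $\alpha_0>1/2$ is covered. Proposition 1 of Norets (2015) requires $J\ge3$, $\alpha_0>(J+1)/(2J-1)$ and subexponential errors.

### 5.3. Gaussian processes without truncation

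Let $f^*$ be the unique minimizer over $\mathbb H$ of
$$\Psi(f)=\sum_i\psi(f_i-f_{0i})+\|f\|_{\mathbb H}^2.$$

**Proposition 4.** *Let the prior for $f$ be $\mathcal W$. Suppose that $f_0\in\mathcal F_L$ for some $L$ and that conditional fourth moments are bounded. Suppose also that*
$$\|g\|_\infty^2\le\ell_n\big(\|g\|_{\mathbb H}^2+n\|g\|_2^2\big)\ \text{ for all }g\in\mathbb H,\qquad \ell_n\sqrt n\log n\to0,\tag{7}$$
$$\max_i|f^*_i|=O_P(1).\tag{8}$$
*Then (1) holds.*

The *Haar prior* of order $\nu$ is $W(x)=\sum_{l\ge0}2^{-l\nu}Z_{l,c_l(x)}$. Here $c_l(x)$ is the dyadic cube of side $2^{-l}$ containing $x\in[0,1]^p$, and the $Z_{l,c}$ are iid standard normal.

**Proposition 5.** *Let the nonconstant covariates have a density on $[0,1]^p$ that is bounded above and away from zero. Then $f_0\in\mathcal F_L$ for some $L$, and (7) and (8) hold, in each of the following cases.*

*(a) $\mathbb H=H^m([0,1]^p)$ with $m>p$, and $f_0\in H^{m_0}([0,1]^p)$ for some $m_0>p/2$.*

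*(b) $W$ is the Haar prior with $\nu>p/2$, and $f_0$ is bounded and measurable.*

Case (b), with a normal prior for $\beta$, is a Bayesian counterpart of Robinson's theorem. For such covariates and errors, one fixed, untruncated prior is efficient at every measurable variance function bounded away from zero and infinity.

## 6. Conclusion

For bounded priors, the robustness of the normal heteroskedastic model to the error distribution is governed by the Jensen gap, and the critical size is $\sqrt n$. For truncated Gaussian priors on the log variance this restricts the roughness of the prior but not that of the truth. Three questions remain open here: whether the eigenvalue condition of Proposition 2(a) can be weakened for $q<4$, necessary conditions for untruncated priors, and whether the smoothness of $f_0$ in Proposition 5(a) can be dropped.

## 7. Proofs

Symmetrization, contraction and Dudley's entropy bound are used in their standard forms (Ledoux and Talagrand, 1991; van der Vaart and Wellner, 1996). Posterior expectation is denoted by $\langle\cdot\rangle$, and $s_i$ are independent random signs.

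**Proof of Theorem 1.** By (2) and (3), for every $\delta>0$,
$$Q_n(\|w-w_0\|_n>\delta)\le e^{-cn\delta^2}\quad\text{wpa1}.\tag{9}$$
Hence $\|\bar w-w_0\|_n=o_P(1)$. Put $h=\sqrt n(\beta-\beta_0)$ and
$$S(w)=n^{-1/2}\sum_iw_iX_i\epsilon_i,\qquad H(w)=n^{-1}\sum_iw_iX_iX_i',$$
$$T(w)=S(w)-S(\bar w),\qquad Z(w)=\tfrac12\sum_i(v_i-\epsilon_i^2)(w_i-\bar w_i).$$
A variance calculation given $\mathbf X^n$ shows that $S(\bar w)=S(w_0)+o_P(1)=O_P(1)$. Wpa1 and uniformly in $w$, we have $cI\le H(w)\le CI$, $|T|\le C\sqrt n$ and $|Z|\le Cn$. Also,
$$G_n(\xi(a,b))=\log\int e^{aZ+\sqrt n\,b'T}dQ_n.$$

With respect to $dh\,dQ_n$, the posterior density is proportional to
$$\pi(\beta_0+h/\sqrt n)\exp\{Z(w)+h'S(w)-\tfrac12h'H(w)h\}.\tag{10}$$
Both $Z$ and $T$ have mean zero under $Q_n$. Restricting to $|h|\le1$ and using Jensen's inequality, the integral of (10) is at least $ce^{-|S(\bar w)|}$. On the other hand,
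$$\int(1+|h|^2)e^{h'S(w)-h'H(w)h/2}dh\le Ce^{C|S(w)|^2}.\tag{11}$$
Since $|S(w)|^2\le2|S(\bar w)|^2+C\sqrt n|T|_1$, it follows that, uniformly over $\varphi\ge0$,
$$\langle(1+|h|^2)\varphi(w)\rangle\le O_P(1)\int\varphi\,e^{Z+C\sqrt n|T|_1}dQ_n.\tag{12}$$

In case (iii), choose $t_n\to\infty$ so slowly that $\Gamma_n=o_P(n)$. Then $\Gamma_n=o_P(n)$ in all three cases. Let $\tau_n=t_n\sqrt n/(2a)$. Let $\mathcal E$ be the whole parameter space in cases (i) and (iii), and let $\mathcal E=\{|h|_\infty\le\tau_n\}$ in case (ii). Then $\langle1_{\mathcal E}\rangle\to1$ in probability, and
$$\langle1_{\mathcal E}(1+|h|^2)\varphi(w)\rangle\le O_P(1)\int\varphi\,e^{Z+\tau_n|T|_1}dQ_n.$$
When $t_n\to\infty$ this follows from (12). In case (ii) it follows from $h'T\le\tau_n|T|_1$ on $\mathcal E$.

Take $\varphi=1_Be^{\tau_n|T|_1}$ for a set $B$ of functions $w$. Since $\int e^{aZ+t_n\sqrt n|T|_1}dQ_n\le2^de^{\Gamma_n}$, Hölder's inequality gives
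$$\langle1_{\mathcal E}(1+|h|^2)e^{\tau_n|T|_1}1_B\rangle\le O_P(1)\,e^{\Gamma_n}Q_n(B)^{1-1/a}.\tag{13}$$

Let $B_\delta=\{w:\|w-w_0\|_n\le\delta,\ |S(w)-S(w_0)|\le\delta\}$. We claim that, for every $\delta>0$,
$$\langle1_{\mathcal E}(1+|h|^2)1\{w\notin B_\delta\}\rangle=o_P(1).\tag{14}$$
The set $\{\|w-w_0\|_n>\delta\}$ contributes $o_P(1)$ by (9) and (13). In cases (i) and (ii), the set $\{|T|_1>\delta/2\}$ contributes at most $O_P(1)e^{\Gamma_n-\tau_n\delta/2}=o_P(1)$. This proves (14) in those cases.

In case (iii), choose $\eta_n\to0$ so slowly that the complement of $B=\{\|w-w_0\|_n\le\eta_n\}$ still contributes $o_P(1)$. Let $R$ be the probability measure proportional to $1_Be^ZQ_n$, and let $U=S(w)-S(w_0)$. Given $(X_i,|\epsilon_i|)_{i\le n}$, the measure $R$ is fixed and the errors have independent random signs. For $w\in B$, each coordinate of $U$ is then sub-Gaussian with variance parameter at most
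$$\frac Cn\sum_i\epsilon_i^2(w_i-w_{0i})^2\le C\eta_n+\frac Cn\sum_i\epsilon_i^21\{\epsilon_i^2>1/\eta_n\}=o_P(1).$$
By Fubini's theorem, $\int_{|U|>\delta}e^{C|U|^2}dR=o_P(1)$ for all $C$ and $\delta$. Bound the integral of (10) below by restricting to $w\in B$, $|U|\le1$ and $|h|\le1$. With (11), this gives
$$\langle(1+|h|^2)1_B1\{|U|>\delta\}\rangle\le O_P(1)\frac{\int_{|U|>\delta}e^{C|U|^2}dR}{R(|U|\le1)}=o_P(1).$$
So (14) holds in case (iii) too.

Finally, let $\delta\to0$ slowly enough that (14) remains true. Uniformly on $B_\delta$, we have $S(w)=S(w_0)+o_P(1)$ and $H(w)=V^{-1}+o_P(1)$. Put
$$\hat h=\sqrt n(\hat\beta_{GLS}-\beta_0)=H(w_0)^{-1}S(w_0).$$
By (10) and the assumptions on $\pi$, the conditional posterior of $h$ given $w$ is within $o_P(1)$ of $N(\hat h,V)$ in total variation and has second moment $O_P(1)$, uniformly on $B_\delta$. Averaging over $w$ proves (1). In cases (i) and (iii), (14) also gives $\langle|h|^2\rangle=O_P(1)$. Together with (1), this implies $\langle h\rangle-\hat h=o_P(1)$. □

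**Proof of Theorem 2.** For large $\theta$, put $\eta=\theta^{-2}$ and $v_i'=v_i-\eta^2/3$. Given the covariates, let $\zeta_i$ be independent and have mean zero, with the two values $\theta\pm(\theta^2+v_i')^{1/2}$. Then $\zeta_i^2=v_i'+2\theta\zeta_i$.

The variable $\chi_i=-\theta\zeta_i$ takes values $u_i\in(0,v_i/2]$ and $-M_i<0$. As $\theta\to\infty$, uniformly in the covariates,
$$u_i\to v_i/2,\qquad M_i\to\infty,\qquad E_X\chi_i^+=\frac{u_iM_i}{u_i+M_i}\to v_i/2.\tag{15}$$
Let $D_n(\theta)=E_XG_n(\chi)$. Let $P_\theta\in\mathcal P_0$ be the law of $\epsilon_i=\zeta_i+\eta U_i$, where the $U_i$ are independent and uniform on $[-1,1]$.

*Step 1. For large $\theta$, either (1) or $\Delta_n=o_P(\sqrt n)$ under $P_\theta$ implies $D_n(\theta)=o_P(\sqrt n)$.*

Under $P_\theta$, we have $E_X[\xi_i(1,0)|\zeta_i]=\chi_i$. Jensen's inequality gives $D_n(\theta)\le\Delta_n$, which settles the second case.

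For the first case, take $b=(\theta,0,\dots,0)'$. Then
$$\xi_i(1,b)=\eta U_i(\theta-\zeta_i)+\tfrac12\eta^2(\tfrac13-U_i^2)=O(1/\theta)$$
uniformly. By (15), Lemma 2 below applies to $2\xi(1,b)$ with $\lambda=1$. Convexity and $G_n(0)=0$ then give $\Delta_n(1,b)\le D_n(\theta)/2$. If (1) holds, Lemma 1 yields
$$D_n(\theta)\le\Delta_n\le\Delta_n(1,b)+o_P(\sqrt n)\le\tfrac12D_n(\theta)+o_P(\sqrt n).$$

*Step 2. For each $P\in\mathcal P$ and all large $\theta$, $\Delta_n(a,b)\le D_n(\theta)$ on a fixed neighborhood of $(1,0)$.*

Suppose $|\epsilon_i|\le B$. The variable $\xi_i(1,0)$ has conditional mean zero and lies in $[-B^2/2,v_i/2]$. Bounding the positive part by its chord gives
$$E_X\xi_i(1,0)^+\le\rho v_i/2,\qquad\rho=B^2/(B^2+\underline\sigma^2)<1.$$
Choose $\lambda>1$ with $\rho\lambda\exp\{(\lambda-1)\overline\sigma^2/\underline\sigma^2\}<1$. By (15), for large $\theta$ the inequalities in Lemma 2 hold for $\xi(1,0)$ with margins that are uniform in the covariates. Errors and covariates are bounded, so they also hold for $\xi(a,b)$ when $(a,b)$ is near $(1,0)$.

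*Step 3.* Suppose that (a) or (b) holds on $\mathcal P_0$. By Step 1, $D_n(\theta)=o_P(\sqrt n)$ for all large $\theta$. This statement concerns only the covariates. By Step 2, under every $P\in\mathcal P$ we have $\Delta_n=o_P(\sqrt n)$, and (5) holds with some $a>1$ and some constant $t>0$. By Theorem 1(ii), consistency under $P$ then implies (1). Conversely, (1) implies consistency. All assertions follow. □

**Lemma 1.** *If (2) holds, the errors are bounded and (1) holds, then $\Delta_n\le\Delta_n(1,b)+o_P(\sqrt n)$ for every fixed $b$.*

**Proof.** Let
$$\Lambda(h)=\log\int\exp\{Z+h'T-\tfrac12h'H(w)h\}\,dQ_n.$$
The posterior density of $h$ is proportional to $\pi(\beta_0+h/\sqrt n)e^{h'S(\bar w)+\Lambda(h)}$. By (1), its $L_1$ distance from the $N(VS(\bar w),V)$ density tends to zero. On the unit ball, the reciprocal of the latter density is uniformly $O_P(1)$. Hence, for some random constants $c_n$,
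$$\Lambda(h)-c_n\to-\tfrac12h'V^{-1}h$$
in measure, under the product of the sampling law and Lebesgue measure on the ball. Every subsequence therefore has a further subsequence along which, almost surely, this convergence holds on a dense subset of the ball.

For large $C$, the function $\Lambda(h)+C|h|^2$ is convex and differentiable. If such functions converge on a dense subset of an open ball to a differentiable convex limit, their gradients converge too (Rockafellar, 1970, Theorems 10.8 and 25.7). Thus
$$\nabla\Lambda(0)=\frac{\int Te^ZdQ_n}{\int e^ZdQ_n}=o_P(1).$$
By Jensen's inequality,
$$\Upsilon:=G_n(\xi(1,0))-G_n(\xi(1,b))\le-\sqrt n\,b'\nabla\Lambda(0)=o_P(\sqrt n).$$

Changing one error changes $\Upsilon$ by a bounded amount. By the Efron–Stein inequality, its variance given $\mathbf X^n$ is at most $Cn$. On the event $E_X\Upsilon\ge2\delta\sqrt n$, Cantelli's inequality gives
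$$P(\Upsilon>\delta\sqrt n\,|\,\mathbf X^n)\ge\delta^2/(C+\delta^2).$$
The probability of that event must therefore tend to zero, for each $\delta>0$. □

**Lemma 2.** *Given $\mathbf X^n$, let each of $\xi$ and $\chi$ have independent coordinates with mean zero. Let $\chi_i$ take the two values $u_i>0$ and $-M_i<0$. Suppose that, for some $\lambda\ge1$ and all $i$,*
$$-M_i\le\xi_i\le\lambda u_i,\qquad\lambda e^{(\lambda-1)u_i/\underline\sigma^2}E_X\xi_i^+\le E_X\chi_i^+.$$
*Then $E_XG_n(\xi)\le E_XG_n(\chi)$.*

**Proof.** Replace one coordinate at a time, and drop the index $i$. As a function of that coordinate, $G_n$ is an affine function plus a convex function $F\ge0$ with $F(0)=F'(0)=0$. Here $F''$ and $F'''$ are the variance and third central moment of $w_i$ under a tilted law, so $|F'''|\le\underline\sigma^{-2}F''$. The formula $F(t)=t^2\int_0^1(1-x)F''(xt)\,dx$ then gives
$$F(\lambda u)\le\lambda^2e^{(\lambda-1)u/\underline\sigma^2}F(u).$$
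By convexity and $E_X\xi^+=E_X\xi^-$,
$$E_XF(\xi)\le E_X\xi^+\Big[\frac{F(\lambda u)}{\lambda u}+\frac{F(-M)}M\Big]\le E_X\chi^+\Big[\frac{F(u)}u+\frac{F(-M)}M\Big]=E_XF(\chi).\qquad\square$$

**Lemma 3.** *If a nonrandom prior satisfies (6) with $\delta_n\to0$, then $-\log z_n=O_P(n\delta_n^2)$ and (2) holds.*

**Proof.** Let $\Pi'$ be the prior conditioned on the ball in (6). By Jensen's inequality,
$$-\log z_n\le Cn\delta_n^2+Cn\int\|w-w_0\|_n^2\,d\Pi'.$$
The integral has expectation at most $\delta_n^2$. Condition (2) follows from $z_n\le\Pi_n(\|w-w_0\|_n\le\delta)+e^{-cn\delta^2}$. □

**Proof of Proposition 1.** Since $I_n(\delta)\ge\delta$, we have $\delta_n\to0$ and $\sqrt n\delta_n^2\ge c$. Both $\Pi_n$ and $\Pi_n(\cdot|\mathcal S_n)$ satisfy (6), so Lemma 3 applies to both. Consider first the conditioned prior, and let $g=w-w_0$ range over $\mathcal S_n-w_0$.

Work on the event $\sum_iE_X\epsilon_i^4\le Cn$, which holds wpa1. Symmetrization and Dudley's bound give
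$$E_X\sup_g\Big|\sum_i(\epsilon_i^2-v_i)g_i^k\Big|\le C\sqrt nI_n(1)\le Cn\delta_n^2,\qquad k=1,2.\tag{16}$$
For $\delta\ge\delta_n$, let $\hat\delta^2=\sup_{\|g\|_n\le\delta}n^{-1}\sum_i\epsilon_i^2g_i^2$. By (16), $E_X\hat\delta^2\le C\delta^2$. Put $\hat\sigma^2=1+n^{-1}\sum_i\epsilon_i^2$. Concavity gives $I_n(x)\le(1+x/\delta_n)I_n(\delta_n)$. Symmetrization and Dudley's bound now yield
$$E_X\sup_{\|g\|_n\le\delta}\Big|\sum_iX_i\epsilon_ig_i\Big|\le C\sqrt n\,E_X[\hat\sigma I_n(\hat\delta/\hat\sigma)]\le C\sqrt n\,\frac\delta{\delta_n}I_n(\delta_n).$$
Summing over the shells $\delta=2^j\delta_n$ gives
$$\sup_g\frac{|\sum_iX_i\epsilon_ig_i|}{\|g\|_n^2+\delta_n^2}=O_P\big(\sqrt nI_n(\delta_n)/\delta_n^2\big).$$

Take $t_n=\sqrt n\delta_n^2I_n(\delta_n)^{-1/2}$. Then $t_n\to\infty$, $t_n=O(\sqrt n)$ and $n\delta_n^2=o(t_n\sqrt n)$. Uniformly in $g$ and $|b|_\infty\le t_n$,
$$\sum_i\xi_i(2,b)g_i\le O_P(n\delta_n^2)+o_P(1)\,n\|g\|_n^2.$$
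By (3) and Lemma 3, $\log\int e^{\sum_i\xi_i(2,b)g_i}dQ_n\le O_P(n\delta_n^2)$. Centering at $\bar w$ instead of $w_0$ changes this by
$$\Big|\sum_i\xi_i(2,b)(\bar w_i-w_{0i})\Big|=O_P(\sqrt n)+o_P(t_n\sqrt n).$$
Thus (5) holds for the conditioned prior.

For $\Pi_n$ itself, (12) and $z_n\ge e^{-Cn}$ give
$$\langle(1+|h|^2)1_{\mathcal S_n^c}\rangle\le O_P(1)e^{Cn}\Pi_n(\mathcal S_n^c)=o_P(1).$$
So both conclusions carry over. □

The remaining proofs use the notation
$$K_n=(K(X_i,X_j))_{i,j\le n},\qquad\Sigma=K_n(I+K_n)^{-1},\qquad k_n=\operatorname{tr}\Sigma,$$
and three known inequalities.

* *Hargé (2004).* Let $Q$ have a log-concave density with respect to a Gaussian measure $\mu$ on $\mathbb R^n$. For convex $\varphi$, $\int\varphi(x-E_Qx)\,dQ\le\int\varphi(x-E_\mu x)\,d\mu$.

* *Anderson (1955).* Decreasing the covariance of a centered Gaussian measure does not decrease the mass of a symmetric convex set. Hence, for $D=\operatorname{diag}(d_i)\ge0$,
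$$\int_{\|f\|_\infty\le L}e^{-\sum_id_if_i^2/2}d\mathcal W\ge\mathcal W(\|f\|_\infty\le L)\det(I+DK_n)^{-1/2}.\tag{17}$$

* *The variational inequality for relative entropy.* $\int\varphi\,dQ-\mathrm{KL}(Q\|\mu)\le\log\int e^\varphi d\mu$, with equality when $dQ\propto e^\varphi d\mu$.

**Proof of Proposition 2.** Here $\underline\sigma=e^{-L/2}$ and $\overline\sigma=e^{L/2}$. Every uniform neighborhood of an element of $\mathbb H$ has positive $\mathcal W$ measure, so $f_0\in\mathcal F_L$ implies (2).

*Parts (a) and (b).* Split $\epsilon_i^2$ at a level $\tau$ and center both parts. Apply Lemma 4 below to the lower part together with $\epsilon_iX_i'b$. Apply the bound on the derivatives of $G_n$ to the upper part. This gives
$$\Delta_n(2,b)\le Ck_n\Big(|b|^2+\max_iE_X\epsilon_i^41\{\epsilon_i^2\le\tau\}\Big)+C\sum_iE_X\epsilon_i^21\{\epsilon_i^2>\tau\}.\tag{18}$$

Under (a), Lemma 5 gives $k_n=O_P(\eta_nn^{1-2/q})$ for some $\eta_n\to0$ with $\eta_n\ge1/\log n$. Take $\tau=n^{2/q}$ and $t_n=\eta_n^{-1/2}n^{2/q-1/2}$. For $|b|_\infty\le t_n$, the right side of (18) is at most
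$$Ck_n(t_n^2+\tau^{2-q/2})+Cn\tau^{1-q/2}=O_P(n^{2/q})=o_P(t_n\sqrt n).$$
Theorem 1(i) applies.

Under (b), use $k_n=o_P(n)$, and let first $n$ and then $\tau$ tend to infinity in (18). This gives $\Delta_n(2,b)=o_P(n)$, and Theorem 1(iii) applies.

These arguments are unchanged if $W$ is conditioned on $\max_i|W_i|\le L$ instead.

*Part (c).* Take $f_0=0$ and suppose that (1) holds under every $P_\theta$ from the proof of Theorem 2. Those laws have the properties listed in (c). We show that $j^2\lambda_j\to0$.

Put $\mathcal R(t)=E_XG_n(ts)$, where $s=(s_1,\dots,s_n)$. Then $\mathcal R(1/2)$ equals $\Delta_n$ for errors that take the values $0,\sqrt2,-\sqrt2$ with probabilities $1/2,1/4,1/4$. By Steps 1 and 2 of that proof and convexity,
$$\mathcal R'(1/4)\le4\mathcal R(1/2)=o_P(\sqrt n).$$

Let $dQ^s\propto e^{\sum_is_iw_i/4}dQ_n$. Let $F_i$ be $G_n$ as a function of its $i$th argument, with the others fixed at $s_j/4$. Using $|F_i'''|\le e^LF_i''$,
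$$\mathcal R'(1/4)=\frac12\sum_iE_X\int_{-1/4}^{1/4}F_i''(t)\,dt\ge c\sum_iE_X\operatorname{Var}_{Q^s}(w_i)\ge c\sum_iE_X\operatorname{Var}_{Q^s}(f_i).\tag{19}$$

Let $\kappa=e^L$ and $\gamma(t)=\frac12\log\det(I+tK_n)$. Since $\psi(x)\le\kappa x^2$ on $[-L,L]$, (17) gives $z_n\ge e^{-\gamma(\kappa)}$. Since $G_n\ge0$ and $\psi\ge0$,
$$\log\frac{dQ^s}{d\mathcal W}\le\tfrac14\sum_is_i(w_i-\bar w_i)+\gamma(\kappa)+C.$$
Therefore
$$E_X\mathrm{KL}(Q^s\|\mathcal W)\le\tfrac14\mathcal R'(1/4)+\gamma(\kappa)+C.\tag{20}$$

Apply the variational inequality to $\varphi=-\kappa\sum_i(f_i-E_{Q^s}f_i)^2$. A Gaussian integral gives $\int e^\varphi d\mathcal W\le e^{-\gamma(2\kappa)}$, so
$$\gamma(2\kappa)\le\kappa\sum_i\operatorname{Var}_{Q^s}(f_i)+\mathrm{KL}(Q^s\|\mathcal W).$$
Let $\mu_j$ be the eigenvalues of $K_n$. Combining the last display with (19) and (20),
$$\frac{k_n}4\le\frac12\sum_j\log\Big(1+\frac{\kappa\mu_j}{1+\kappa\mu_j}\Big)=\gamma(2\kappa)-\gamma(\kappa)\le C\mathcal R'(1/4)+C=o_P(\sqrt n).$$
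Lemma 5 now gives $j^2\lambda_j\to0$. □

**Lemma 4.** *Let the prior for $f$ be the law of $W$ given $\|W\|_\infty\le L$, or given $\max_i|W_i|\le L$. If the $\xi_i$ are independent and centered given $\mathbf X^n$, then $E_XG_n(\xi)\le C\sum_i\Sigma_{ii}E_X\xi_i^2$.*

**Proof.** Let $y=\xi-\tilde\xi$, where $\tilde\xi$ is a conditionally independent copy of $\xi$. By convexity and symmetry,
$$E_XG_n(\xi)\le E_X\log\int e^{\sum_is_iy_iw_i}dQ_n.$$
For any finite measure $\mu$, the average of $\log\int e^{s_iy_iw_i}d\mu$ over the sign $s_i$ is
$$\tfrac12\log\iint\cosh\{y_i(w_i-\tilde w_i)\}\,d\mu(w)\,d\mu(\tilde w).$$
Since $|w_i-\tilde w_i|\le e^L|f_i-\tilde f_i|$, replacing $w_i$ by $e^Lf_i$, one coordinate at a time, can only increase the bound.

The probability of the truncation event given $(W_1,\dots,W_n)$ is a log-concave function of that vector, because Gaussian measures are log-concave (Borell, 1974). It vanishes outside $[-L,L]^n$. On that cube, $\psi(f_i-f_{0i})-cf_i^2$ is convex for a small $c\le1$. So under $Q_n$ the vector $(f_1,\dots,f_n)$ has a log-concave density with respect to $N(0,K_n(I+cK_n)^{-1})$, whose covariance is at most $\Sigma/c$. Hargé's inequality gives
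$$\log\int e^{e^L\sum_is_iy_if_i}dQ_n\le e^L\sum_is_iy_iE_{Q_n}f_i+C\sum_{i,j}s_is_jy_iy_j\Sigma_{ij}.$$
Taking expectations completes the proof. □

**Lemma 5.** *We have $c\mathcal N_n\le Ek_n\le\mathcal N_n=o(n)$. For $r\in(0,1)$, $\mathcal N_n=o(n^r)$ if and only if $\lambda_j=o(j^{-1/r})$. Also, $k_n=o_P(\sqrt n)$ if and only if $j^2\lambda_j\to0$.*

**Proof.** Let $\phi_i=K(X_i,\cdot)$ and $A=\sum_i\phi_i\otimes\phi_i$, an operator on $\mathbb H$. Then $k_n=\operatorname{tr}A(I+A)^{-1}$, and the nonzero eigenvalues of $EA$ are the nonzero $n\lambda_j$. Concavity gives $Ek_n\le\mathcal N_n$.

By the Sherman–Morrison formula, $\Sigma_{ii}=q_i/(1+q_i)$, where
$$q_i=\big(\phi_i,(I+A-\phi_i\otimes\phi_i)^{-1}\phi_i\big)_{\mathbb H}\le\sup_xK(x,x).$$
Independence and operator convexity of the inverse give $Eq_i\ge\mathcal N_n/n$. This proves the lower bound. Since $\sum_j\lambda_j<\infty$, dominated convergence gives $\mathcal N_n=o(n)$.

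If $\lambda_j\le\eta j^{-1/r}$ for $j>j_0$, then $\mathcal N_n\le j_0+C(\eta n)^r$. Conversely, if $\lambda_j>0$ and $n=\lceil1/\lambda_j\rceil$, then $j/2\le\mathcal N_n$. These bounds prove the second assertion.

Changing one $X_i$ changes $k_n$ by at most one, so $\operatorname{Var}k_n\le n$. Cantelli's inequality, used as in Lemma 1, shows that $k_n=o_P(\sqrt n)$ implies $Ek_n=o(\sqrt n)$. Markov's inequality gives the reverse implication. □

**Proof of Proposition 3.** Since $\lambda_1>0$, we have $\mathcal N_n\ge c$ and $\delta_n\to0$. For small $c$, let
$$d\tilde Q\propto\exp\Big\{-c\sum_i(\sigma_i-\sigma_{0i})^2\Big\}\,d\Pi_n.$$
By (3), $dQ_n/d\tilde Q\le1/z_n$. The proof of Lemma 4 applies to $\tilde Q$ with $\sigma$ in place of $f$, since $w$ is Lipschitz in $\sigma$. By Lemma 3, (2) holds and
$$\Delta_n(2,b)=E_X\log\int e^{\sum_i\xi_i(2,b)w_i}dQ_n\le O_P(n\delta_n^2)+Ck_n(1+|b|^2).$$
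Take $t_n=\delta_n(n/\mathcal N_n)^{1/2}$. Then $t_n\to\infty$ and $t_n=O(\sqrt n)$. For $|b|_\infty\le t_n$ the bound is $O_P(n\delta_n^2)=o_P(t_n\sqrt n)$, so Theorem 1(i) applies. □

**Proof of Proposition 4.** We show that $\max_i|f_i|$ is tight under the posterior and then use Proposition 2. Write $b=\beta-\beta_0$ and $r_i=\epsilon_i-X_i'b$. For $g\in\mathbb H$, put $N(g)^2=\|g\|_{\mathbb H}^2+\sum_ig_i^2$. Then
$$\sup_{N(g)\le1}\Big(\sum_iy_ig_i\Big)^2=y'\Sigma y.\tag{21}$$

In the Hilbert norm $(\|g\|_{\mathbb H}^2+n\|g\|_2^2)^{1/2}$, evaluation functionals have squared norm at most $\ell_n$. The quadratic form $\sum_ig_i^2-n\|g\|_2^2$ therefore has expected squared Hilbert–Schmidt norm at most $n\ell_n^2\to0$. Put $\rho_n=(2\ell_n)^{-1/2}$. Then, wpa1,
$$\|g\|_\infty\le N(g)/\rho_n\ \text{ for all }g\in\mathbb H,\qquad k_n\le2n\ell_n.\tag{22}$$

*Step 1. The posterior of $b$ is tight.* Let $\tilde v_i=v_i+(X_i'b)^2$ and $A_i=r_i^2/\tilde v_i$. Then $E_XA_i=1$ and $0\le A_i\le1+\epsilon_i^2/v_i$. The inequality $e^{f_i}r_i^2\ge A_i(1+f_i+\log\tilde v_i)$ and a Gaussian integral give
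$$\log\mathcal L_n(r^2)\le-\frac12\sum_iA_i(1+\log\tilde v_i)+\frac18\int\Big(\sum_i(1-A_i)f_i\Big)^2d\mathcal W(f).\tag{23}$$

As $b$ ranges over $\mathbb R^d$, the functions $A_i$ of $(X_i,\epsilon_i)$ form a VC-subgraph class, because their subgraphs are positivity sets of a finite dimensional vector space. For fixed $f$, the maximal inequality for classes with a finite uniform entropy integral (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives
$$E\sup_b\Big(\sum_i(1-A_i)f_i\Big)^2\le Cn\|f\|_\infty^2\,E(1+\epsilon_i^2)^2.$$
The last term of (23) is thus $O_P(n)$ uniformly in $b$.

The covariates are bounded and $E(X_iX_i')$ is invertible. So for a small $c$, wpa1, for every $b$ at least $cn$ observations have $|X_i'b|\ge c|b|$ and $|\epsilon_i|\le1/c$. For large $|b|$ these observations have $A_i\ge1/2$ and $\tilde v_i\ge c^2|b|^2$. The others contribute at most $C\sum_i(1+\epsilon_i^2)$ to the first term of (23). Hence, uniformly over large $|b|$,
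$$\log\mathcal L_n(r^2)\le O_P(n)-cn\log|b|.$$
For $|b|\le1$, restricting to $\|f\|_\infty\le1$ gives $\log\mathcal L_n(r^2)\ge-O_P(n)$. This proves tightness. From now on, fix $B$ and consider $|b|\le B$.

*Step 2. Recentering.* By (8), we may work on the covariate event $\max_i|f_i^*|\le L_0$, for a fixed $L_0$. Put $\omega_i=e^{f_i^*}$. The first order condition for $f^*$ is
$$f^*=\tfrac12\sum_i(1-\omega_iv_i)K(X_i,\cdot).$$
By the Cameron–Martin formula, the posterior of $b$ and $g=f-f^*$ is proportional to $e^{M(b,g)}\pi(\beta_0+b)\,db\,d\mathcal W(g)$, where
$$M(b,g)=\tfrac12\sum_i\omega_i\big[v_ig_i-e^{g_i}r_i^2+\epsilon_i^2\big].$$

For $|b|\le1/n$ and $\|g\|_\infty\le1$, $M$ is at least a linear function of $g$ minus $O_P(1)+C\sum_i(1+\epsilon_i^2)g_i^2$. By symmetry of $\mathcal W$, dropping the linear function can only decrease the integral. Apply (17) with $d_i=C(1+\epsilon_i^2)$. By concavity, the resulting nonnegative log determinant has conditional expectation at most
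$$\log\det(I+CK_n)\le Ck_n\log n=o_P(\sqrt n).$$
Here the first bound holds because the eigenvalues of $K_n$ are $O(n)$. The normalizing constant of the posterior is therefore at least $e^{-o_P(\sqrt n)}$. Consequently, the posterior of $b$ concentrates on
$$\mathcal B_n=\Big\{b:\log\int e^{M(b,g)}d\mathcal W(g)\ge-\sqrt n\Big\}.$$

*Step 3. The conditional posterior mean is bounded.* Let $g^b\in\mathbb H$ be the element of least norm whose values at $X_1,\dots,X_n$ are the posterior means of $g_1,\dots,g_n$ given $b$. Linear test functions in the variational inequality show that the conditional posterior has relative entropy at least $\frac12\|g^b\|_{\mathbb H}^2$ with respect to $\mathcal W$. The equality case and concavity of $M(b,\cdot)$ then give, for $b\in\mathcal B_n$,
$$-\sqrt n\le M(b,g^b)-\tfrac12\|g^b\|_{\mathbb H}^2.$$

Define $\phi(t)=e^t$ for $t\le1$ and $\phi(t)=et$ for $t>1$. This function is Lipschitz, $0<\phi(t)\le e^t$, and $\phi(t)-1-t\ge c\min(t^2,|t|)$. Since $r_i^2\ge v_i-2\xi_i(1,b)$,
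$$M(b,g)\le-\tfrac12\sum_i\omega_iv_i[\phi(g_i)-1-g_i]+\Xi(b,g)+\sum_i\omega_i\epsilon_iX_i'b,$$
where $\Xi(b,g)=\sum_i\omega_i\xi_i(1,b)[\phi(g_i)-1]$. The weights $\omega_i$ depend only on the covariates, so the last sum is $O_P(\sqrt n)$. Uniformly over $b\in\mathcal B_n$ with $|b|\le B$, the function $g=g^b$ thus satisfies
$$\tfrac12\|g\|_{\mathbb H}^2+c\sum_i\min(g_i^2,|g_i|)\le O_P(\sqrt n)+\Xi(b,g).\tag{24}$$

The crude bound $|\Xi|\le O_P(n)\|g\|_{\mathbb H}$ gives $\|g^b\|_{\mathbb H}=O_P(n)$, so $N(g^b)\le n^2$ wpa1. Since $\Xi$ is affine in $b$, symmetrization, contraction and (21) give
$$E_X\sup_{|b|\le B,\ N(g)\le R}|\Xi(b,g)|\le CR\sqrt{k_n}.$$
Summing over $O(\log n)$ dyadic shells and using (7) and (22),
$$\sup_{|b|\le B,\ \rho_n\le N(g)\le n^2}\frac{|\Xi(b,g)|}{N(g)}=O_P(\sqrt{k_n}\log n)=o_P(\rho_n).$$
If $N(g)\ge\rho_n$, then by (22) the left side of (24) is at least $c\rho_nN(g)$. Since $\sqrt n=o(\rho_n^2)$, this contradicts (24) wpa1. Hence, wpa1, $N(g^b)<\rho_n$ and $\|g^b\|_\infty\le1$ for all $b\in\mathcal B_n$ with $|b|\le B$.

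*Step 4.* Since $e^{M(b,\cdot)}$ is log-concave, Hargé's inequality bounds the conditional posterior expectation of $\max_i|g_i-g_i^b|$ by $E\|W\|_\infty$. Steps 1–3 and (8) then show that, for every $\delta>0$ and all large $L$,
$$\limsup_nP\Big(\Pi\big(\max_i|f_i|>L\,\big|\,\mathbf Y^n,\mathbf X^n\big)>\delta\Big)\le\delta.$$
By (22) and Lemma 5, $j^2\lambda_j\to0$. The proof of Proposition 2(a) with $q=4$ gives (1) for the posterior conditioned on $\max_i|f_i|\le L$, for every large $L$. As $\delta$ is arbitrary, (1) follows. □

**Proof of Proposition 5.** In both cases $f_0$ is bounded, and continuous functions are uniform limits of elements of $\mathbb H$. So $f_0\in\mathcal F_L$ for large $L$.

(a) The interpolation inequality $\|g\|_\infty\le C\|g\|_{H^m}^{p/(2m)}\|g\|_2^{1-p/(2m)}$ gives (7) with $\ell_n=Cn^{-1+p/(2m)}$. We may assume $m_0\le m$. Extend $f_0$ to $H^{m_0}(\mathbb R^p)$, and let $f^\circ$ be its Fourier truncation at frequency $n^{1/(2m)}$. Then
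$$\|f^\circ\|_\infty\le C,\qquad\|f^\circ\|_{\mathbb H}^2+n\|f^\circ-f_0\|_2^2\le Cn^{1-m_0/m},$$
so $\Psi(f^\circ)=O_P(n^{1-m_0/m})$.

Suppose that $\|f^*-f^\circ\|_\infty>1$. Some $f$ on the segment between them has $\|f-f^\circ\|_\infty=1$ and, by convexity, $\Psi(f)\le\Psi(f^\circ)$. Both $f$ and $f^\circ$ are bounded by a constant, so $N(f-f^\circ)^2\le C\Psi(f^\circ)$. Inequality (22), which uses only (7), then gives
$$1\le C\ell_n\Psi(f^\circ)=O_P(n^{(p/2-m_0)/m}).$$
This has vanishing probability, which proves (8).

(b) Let $P_l$ average a function over the dyadic cubes of level $l$, and let $\mu_l=2^{l(2\nu+p)}$. Set $P_{-1}=0$ and $\mu_{-1}=0$. With respect to Lebesgue measure, the covariance operator is $\sum_l\mu_l^{-1}P_l$, which is a multiple of $\sum_l\mu_l^{-1}(P_l-P_{l-1})$. Therefore
$$\|g\|_{\mathbb H}^2=c\sum_{l\ge0}\mu_l\|(P_l-P_{l-1})g\|_{L_2}^2=c\sum_{l\ge0}(\mu_l-\mu_{l-1})\|g-P_{l-1}g\|_{L_2}^2.$$
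A step function of level $l$ has supremum norm at most $2^{lp/2}$ times its $L_2$ norm. The Cauchy–Schwarz inequality then gives (7) with
$$\ell_n=C\sum_l\frac{2^{lp}}{\mu_l+n}\le Cn^{-1+p/(2\nu+p)}.$$

Clipping a function to $[-\|f_0\|_\infty,\|f_0\|_\infty]$ increases neither its $L_2$ norm nor its variance within any cube. By the second expression for the norm, it does not increase $\|\cdot\|_{\mathbb H}$. It does not increase any $\psi(f_i-f_{0i})$ either. Uniqueness of the minimizer gives $\|f^*\|_\infty\le\|f_0\|_\infty$, which proves (8). □

## References

Altonji, J.G., Segal, L.M., 1996. Small-sample bias in GMM estimation of covariance structures. J. Bus. Econom. Statist. 14, 353–366.

Anderson, T.W., 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. 6, 170–176.

Bickel, P.J., Kleijn, B.J.K., 2012. The semiparametric Bernstein–von Mises theorem. Ann. Statist. 40, 206–237.

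Borell, C., 1974. Convex measures on locally convex spaces. Ark. Mat. 12, 239–252.

Castillo, I., 2012. A semiparametric Bernstein–von Mises theorem for Gaussian process priors. Probab. Theory Related Fields 152, 53–99.

Castillo, I., Rousseau, J., 2015. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. Ann. Statist. 43, 2353–2383.

Catoni, O., 2007. PAC-Bayesian Supervised Classification. IMS Lecture Notes Monograph Series 56.

Chae, M., Kim, Y., Kleijn, B.J.K., 2019. The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. Statist. Sinica 29. ArXiv:1607.04367.

Chamberlain, G., 1987. Asymptotic efficiency in estimation with conditional moment restrictions. J. Econometrics 34, 305–334.

Chib, S., Shin, M., Simoni, A., 2022. Bayesian estimation and comparison of conditional moment models. J. R. Stat. Soc. Ser. B 84, 740–764.

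Chu, Y., Raginsky, M., 2026. Upper and lower bounds on expected soft maxima of Gaussian processes. ArXiv:2606.22611.

Edmunds, D.E., Triebel, H., 1996. Function Spaces, Entropy Numbers, Differential Operators. Cambridge University Press.

Goldberg, P.W., Williams, C.K.I., Bishop, C.M., 1998. Regression with input-dependent noise: a Gaussian process treatment. Adv. Neural Inf. Process. Syst. 10, 493–499.

Hargé, G., 2004. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. Probab. Theory Related Fields 130, 415–440.

Jeong, S., Ghosal, S., 2021. Unified Bayesian theory of sparse linear regression with nuisance parameters. Electron. J. Stat. 15. ArXiv:2008.10230.

Kakwani, N.C., 1967. The unbiasedness of Zellner's seemingly unrelated regression equations estimators. J. Amer. Statist. Assoc. 62, 141–142.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

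Mourtada, J., Vaškevičius, T., Zhivotovskiy, N., 2023. Local risk bounds for statistical aggregation. ArXiv:2306.17151.

Newey, W.K., Smith, R.J., 2004. Higher order properties of GMM and generalized empirical likelihood estimators. Econometrica 72, 219–255.

Norets, A., 2015. Bayesian regression with nonparametric heteroskedasticity. J. Econometrics 185, 409–419.

Robinson, P.M., 1987. Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. Econometrica 55, 875–891.

Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press.

Rosa, P., 2026. Semiparametric Bernstein–von Mises theorems from Stein's method. ArXiv:2609.37939.

van der Vaart, A.W., van Zanten, J.H., 2008. Rates of contraction of posterior distributions based on Gaussian process priors. Ann. Statist. 36, 1435–1463.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

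Walker, C.D., 2026. Semiparametric Bayesian inference for a conditional moment equality model. ArXiv:2410.16017.
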